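# How Much Input Dependence Do Strong Interference Conditions Need?

Claude

*Autonomous unpublished manuscript*

## The Exact Worst-Case Loss of Joint Decoding

***Abstract:*** **For the two-user interference channel, the strong interference conditions need to be checked only for independent inputs. Farsani's conditions for larger networks compare the receivers under arbitrarily dependent inputs, even when the resulting capacity formula involves only independent ones. We show that this dependence cannot be removed, and we determine exactly what can be lost when it is limited. We consider discrete memoryless networks with one independent message per transmitter, and impose the conditions only when the inputs split into independent groups of at most $r$ transmitters. For the $K$-user interference channel with $1\le r\le K-1$, the capacity region then lies within $K/(r+1)$ times the joint decoding region. For two interfering multiple access channels, the larger having $\mu>r$ transmitters, the factor is $2-r/\mu$. Both factors are the best possible. They remain so if the conditions are imposed for all ordered pairs of receivers and for all block lengths up to any prescribed bound. The general examples have large alphabets. For single-letter conditions with independent inputs, an explicit binary-input channel attains the factor $K/2$.**

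# Contents

I. Introduction
II. Preliminaries
III. Strong Interference Conditions with Limited Dependence
IV. Networks with Two Receivers
V. The $K$-User Classical Interference Channel
Conclusion
Appendix

# I. INTRODUCTION

Sato [3] and Han and Kobayashi [4] showed that, when the cross links of a two-user Gaussian interference channel are strong, nothing is lost by decoding both messages at both receivers. Costa and El Gamal [5] proved the discrete counterpart. It suffices that

$$I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2),\qquad I(X_2;Y_2|X_1)\le I(X_2;Y_1|X_1)$$

for all independent inputs. Farsani [1], [2] extended this theorem to networks of any size. For the $K$-user Classical Interference Channel (CIC), his conditions [1, Eq. (216)] are

$$I\big((X_j)_{j\ne i};Y_{i-1}\,\big|\,X_i\big)\le I\big((X_j)_{j\ne i};Y_i\,\big|\,X_i\big),\qquad i=1,\dots,K, \tag{1}$$

with indices modulo $K$. He requires (1) for every *joint* law of the $K-1$ inputs $(X_j)_{j\neq i}$. His conditions for two interfering multiple access channels [1, Eq. (156)] have the same feature.

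Is this requirement only an artifact of the proof? The transmitters do not cooperate, so every code has independent inputs, and so does the capacity formula. Dependent inputs enter at a single step: they allow (1) to be extended to blocks, as for the more-capable order of Körner and Marton [6]. It is therefore natural to hope that the hypothesis can be relaxed to independent inputs. Failing that, one may hope that dependence among a few transmitters is enough, or that it suffices to test independent inputs over a few channel uses.

We prove that none of these relaxations is valid, and we find their exact cost. Say that the conditions hold at *level $r$* if they hold whenever the inputs form independent groups of at most $r$ transmitters. For discrete memoryless networks with one independent message per transmitter, the worst-case factor between capacity and joint decoding is as follows.

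| Network | Level | Exact worst-case factor |
|---|---|---|
| Two multiple access channels, the larger with $\mu$ transmitters (Theorem 1) | $1\le r<\mu$ | $2-r/\mu$ |
| $K$-user CIC (Theorem 2) | $1\le r\le K-1$ | $K/(r+1)$ |

The factors reach one only at $r=\mu$ and $r=K-1$, which are Farsani's hypotheses. They do not decrease if the conditions are also tested on all blocks of length at most $n$, for any fixed $n$.

Let us discuss earlier work. Capacity results under strong interference are known for several special networks with more than two users. These include deterministic channels whose interfering signals combine invertibly [7], Gaussian channels with one strong and one very strong interferer per receiver [8], and cyclic Gaussian channels [9]. It is also well known that interference alignment can outperform joint decoding [10], even when every cross link is strong [11]. Those works do not address the $K$-user inequalities (1). We are not aware of an earlier example that satisfies (1) for all independent inputs and has suboptimal joint decoding.

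Several of our tools have a history. The binary example in Section III uses fixed cross links and fading direct links, as in Jafar's blind alignment [12]. Its receivers decode sums of linear codewords, as in [13], [14]. Our upper bounds combine Farsani's chain argument with the passage to small subnetworks used by Høst-Madsen and Nosratinia [15]. Our general examples use random hashing [16] and the behavior of random functions on independent sources, in the spirit of Chor and Goldreich [17].

The idea of the general examples is as follows. We construct a function $G$ of all the inputs whose value is only about as long as $r$ input symbols. In the CIC, each receiver observes short random hashes of the pair formed by its own input and $G$. For inputs in independent groups of size at most $r$, a short hash of $G$ turns out to be almost as informative as a short hash of the whole input. The receivers thus look alike in short tests, and a small additional output makes the required inequalities hold exactly. Over a long block, however, each receiver recovers its pair. This costs about $r+1$ symbols, whereas decoding all the messages would cost $K$.

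Section II develops this construction. Section III defines the limited conditions, gives the binary example, and derives the bounds that survive at level $r$. Sections IV and V prove the two theorems.

# II. PRELIMINARIES

Logarithms are to base 2, $H_2$ is the binary entropy function, and $[a]=\{1,\dots,a\}$. We write $X_S=(X_j)_{j\in S}$ and $R(S)=\sum_{j\in S}R_j$.

A network has $N$ transmitters, each with one independent message, and $K$ receivers. The transmitters are partitioned into sets $D_1,\dots,D_K$, and receiver $k$ wants the messages of $D_k$. The channel is memoryless, and all alphabets are finite except in Remark 1. In the CIC, $N=K$ and $D_k=\{k\}$. In the two-receiver Multiple-Access-Interference Network (MAIN), $K=2$ and $|D_k|=\mu_k$. A network is *fully connected* if the law of every output depends on every input.

Let $\mathcal C$ be the capacity region for vanishing average error, and let $C_{\rm sum}$ be the sum capacity. The *joint decoding region* $\mathcal J$ is the closure of the set of nonnegative rate vectors satisfying

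$$R(S)\le I(X_S;Y_k|X_{S^c},Q)\qquad\text{for all } S\subseteq[N],\ k\in[K], \tag{2}$$

for some law $P_Q\prod_jP_{X_j|Q}$. This is the compound multiple access region [18], so $\mathcal J\subseteq\mathcal C$. A fully connected network is in the strong interference regime of [1, Def. 4] when $\mathcal C=\mathcal J$. Every point of $\mathcal J$ has sum rate at most

$$C^*\triangleq\min_k\ \max_{P_{X_1\dots X_N}}I(X_1,\dots,X_N;Y_k). \tag{3}$$

We use the following result of Farsani.

***Lemma 1)*** [1, Lemma 3] *Let $Y,Y'$ be two outputs, and let $T\subset[N]$. Suppose that $I(X_T;Y)\le I(X_T;Y')$ for every fixed value of $X_{T^c}$ and every joint law of $X_T$. Then, for every block length $\ell$ and every input law,*

$$I(X_T^\ell;Y^\ell|X_{T^c}^\ell)\le I(X_T^\ell;Y'^\ell|X_{T^c}^\ell).$$

***Definition 1:*** *A law of $(X_1,\dots,X_d)$ is an $r$-block law if $[d]$ can be partitioned into sets of size at most $r$ whose subvectors are mutually independent. An $(r,n)$-law is a mixture of at most $n$ such laws, possibly with different partitions. For sequences $(X_1^m,\dots,X_d^m)$, each whole sequence counts as one coordinate.*

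Thus the 1-block laws are the product laws. An $(r,n)$-law remains an $(r,n)$-law if we adjoin constant coordinates, take the marginal at one time instant, or condition on an event of the form $\bigcap_j\{X_j\in E_j\}$.

## ➢ New Lemmas

Let $U$ take values in a finite set. Let $h$ be a uniformly random function from this set to $\{0,1\}^b$, independent of all other variables. Define

$$\Phi_b(U)\triangleq H(h(U)|h),\qquad \Psi_b(U)\triangleq\mathbb E\min\Big\{\log\frac1{P_U(U)},\,b\Big\}.$$

For any finite random variable $J$, the quantity $\Phi_b(U|J)\triangleq H(h(U)|h,J)$ satisfies

$$\Phi_b(U|J)\le\Phi_b(U)\le\Phi_b(U|J)+H(J). \tag{4}$$

***Lemma 2)*** *We have $|\Phi_b(U)-\Psi_b(U)|\le1$. Moreover, if $\eta=1-\max_uP_U(u)$, then*

$$H_2(\eta)\le2\Phi_1(U),\qquad \eta\le\Phi_1(U). \tag{5}$$

*Proof of Lemma 2)* Let $P_h$ be the law of $h(U)$ given $h$. For each $u$,

$$\mathbb E_hP_h(h(u))\le P_U(u)+2^{-b}\le2\max\{P_U(u),2^{-b}\}.$$

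Jensen's inequality gives $\Phi_b(U)\ge\Psi_b(U)-1$. In the other direction, the law $\nu_h(y)=\frac12(P_h(y)+2^{-b})$ satisfies $\nu_h(h(u))\ge\frac12\max\{P_U(u),2^{-b}\}$. Hence

$$\Phi_b(U)\le\mathbb E\log\frac1{\nu_h(h(U))}\le\Psi_b(U)+1.$$

For (5), take $b=1$ and assume $\eta>0$. Let $u_0$ be a most likely value, and put $W=\Pr\{h(U)\ne h(u_0)\mid h\}$. Then $0\le W\le\eta$, $\mathbb EW=\eta/2$, and $\Phi_1(U)=\mathbb EH_2(W)$. Concavity gives $H_2(W)\ge(W/\eta)H_2(\eta)$, which proves the first inequality.

For the second, let $U'$ be an independent copy of $U$. Since $H_2(w)\ge4w(1-w)$,

$$\Phi_1(U)\ge2\Pr\{h(U)\ne h(U')\}=\Pr\{U\ne U'\}\ge\eta.\qquad\blacksquare$$

Now fix integers $d\ge r\ge1$, $n\ge1$ and $b\ge1$, and a real number $\theta\in(0,1]$. Put

$$M=d\,2^b,\qquad \tau=\Big\lceil\frac{2d+2}{\theta}\Big\rceil,\qquad \Delta=\log n+\log\tau+d^22^{d+2}+d\log(1+\log M)+3. \tag{6}$$

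The important point is that $\Delta=O(\log b)$ when $d,n,\theta$ are fixed.

***Lemma 3)*** *For every sufficiently large $q$, there is a function $G$ on $[q]^d$, with at most $\lceil q^{r+\theta}\rceil$ values, that has the following properties.*

1. *If all but at most $r$ coordinates are fixed, then $G$ takes each value at most $\tau$ times.*
2. *Partition $[d]$ into sets $B_1,\dots,B_u$ of size at most $r$. Let $\Omega=\Omega_1\times\dots\times\Omega_u$, where $\Omega_a\subseteq[q]^{B_a}$ and $1\le|\Omega_a|\le M$. Then*

$$|\Omega|-|G(\Omega)|\le2\sum_a|\Omega_a|.$$

*Proof of Lemma 3)* See the Appendix. ■

The next lemma is the main step. It says that, under limited dependence, no function of the inputs has a much more informative hash than $G$.

***Lemma 4)*** *Let $G$ be as in Lemma 3. For every function $F$ on $[q]^d$ and every $(r,n)$-law of $X$,*

$$\Phi_b(F(X))-\Phi_b(G(X))\le\Delta. \tag{7}$$

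*Proof of Lemma 4)* We enlarge the class of laws in four steps.

*Step 1: Nearly uniform blocks.* Suppose that the blocks are independent, that block $a$ is supported on a set $\Omega_a$ of size $s_a\le M$, and that each of its values has probability at most $2/s_a$. Order the sizes so that $s_1\ge s_2\ge\cdots$, and put $s_2=1$ if there is only one block.

Consider the fibers of $G$ within $\Omega$. Fixing all blocks but the first and using property 1 shows that each fiber has at most $\tau s_2^d$ points. By property 2, the number of points in fibers of size at least two is at most

$$2\big(|\Omega|-|G(\Omega)|\big)\le4ds_1.$$

Each point has probability at most $2^d/(s_1s_2)$. Therefore

$$H(X|G(X))\le\min\Big\{1,\frac{d2^{d+2}}{s_2}\Big\}\,(\log\tau+d\log s_2)\le\log\tau+d^22^{d+2}.$$

The map $z\mapsto\min\{z,b\}$ is nondecreasing and 1-Lipschitz, so

$$\Psi_b(F(X))\le\Psi_b(X)\le\Psi_b(G(X))+H(X|G(X)).$$

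By Lemma 2, the left side of (7) is at most $\Delta_1\triangleq2+\log\tau+d^22^{d+2}$.

*Step 2: Blocks without small probabilities.* Suppose that the blocks are independent, with laws $P_a$ whose nonzero probabilities are all at least $1/M$. Let

$$J_a=\big\lfloor\log\big(1/P_a(X_{B_a})\big)\big\rfloor,\qquad J=(J_a)_a.$$

Given $J$, the blocks remain independent, and within each block the nonzero probabilities differ by a factor of at most two. Thus Step 1 applies to every conditional law. By (4), the left side of (7) is at most

$$\Delta_1+H(J)\le\Delta_2\triangleq\Delta_1+d\log(1+\log M).$$

*Step 3: Arbitrary $r$-block laws.* Let $P=\prod_aP_a$. Draw $M$ samples from each $P_a$, all independently, and let $\hat P$ be the product of the empirical laws. Then $\mathbb E\hat P=P$, and Step 2 applies to every realization of $\hat P$.

Fix $h$. Let $p$ and $\hat p$ be the laws of $h(F(X))$ under $P$ and $\hat P$. The number $\hat p(y)$ is an average of indicators of mean $p(y)$, one for each way to select a sample from every block. Two indicators are independent if they use different samples in every block. The remaining pairs form a fraction at most $d/M$ of all pairs, and each has covariance at most $p(y)$. Thus $\operatorname{Var}\hat p(y)\le p(y)d/M$. Applying Jensen's inequality twice, we obtain

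$$H(p)-\mathbb EH(\hat p)=\mathbb ED(\hat p\|p)\le\log\Big(1+\sum_{y:\,p(y)>0}\frac{\operatorname{Var}\hat p(y)}{p(y)}\Big)\le\log\Big(1+\frac{d2^b}{M}\Big)=1.$$

Now average over $h$. Replacing $P$ by $\hat P$ lowers $\Phi_b(F(X))$ by at most one in expectation. By concavity, it does not raise $\Phi_b(G(X))$ in expectation. Hence the left side of (7) under $P$ is at most $\Delta_2+1$.

*Step 4: Mixtures.* Apply (4) with $J$ the index of the mixture component. This adds at most $\log n$, and $\Delta_2+1+\log n=\Delta$. ■

We next turn the approximate inequality (7) into an exact comparison of channels. Put $\beta=\Delta+3$. Choose $\delta>0$ so small that $\rho\triangleq\delta(1+d\beta)$ satisfies

$$\rho<1,\qquad \delta(1-\rho)^n\ge n^2\rho^2(2+nb). \tag{8}$$

This is possible because the right side of the last inequality is $O(\delta^2)$. Neither $\beta$ nor $\delta$ depends on $q$.

For $B\subseteq[d]$, define a memoryless channel with input $x\in[q]^d$ and output $V_B=(\sigma,h,e,v)$. The state $(\sigma,h,e)$ is drawn afresh at each use, with independent components and independently of the input. Here $h$ is a uniformly random $b$-bit function of the pair $(x_B,G(x))$, and $e:[q]\to\{0,1\}$ is a uniformly random function. The variables $\sigma$ and $v$ are given below.

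| $\sigma$ | Probability | $v$ |
|---|---|---|
| $0$ | $\delta$ | $h(x_B,G(x))$ |
| $j\in[d]\setminus B$ | $\delta\beta$ each | $e(x_j)$ |
| $j\in B$ | $\delta\beta$ each | blank |
| $*$ | $1-\rho$ | blank |

Since $v$ is determined by the input and the state, every input law satisfies

$$I(X;V_B)=H(v|\sigma,h,e)\le\delta(b+d\beta). \tag{9}$$

***Lemma 5)*** *For every $B\subseteq[d]$, every $m\le n$, and every $(r,n)$-law of $X^m=(X_1^m,\dots,X_d^m)$,*

$$I(X^m;V_B^m)\le I(X^m;V_\emptyset^m). \tag{10}$$

*Equality holds if $X_B^m$ is constant.*

*Proof of Lemma 5)* For a pattern $s\in(\{*,0\}\cup[d])^m$, let $H_B(s)=H(v^m|\sigma^m=s,h^m,e^m)$, evaluated for the channel $V_B$. Then

$$I(X^m;V_B^m)=\sum_s\Pr\{\sigma^m=s\}\,H_B(s).$$

Suppose first that $X_B^m=x_B^m$ is constant. The functions $h_t(x_{B,t},\cdot)$ are independent and uniformly random, and the bits $e_t(x_{j,t})$ with $j\in B$ are determined by the state. Hence $H_B(s)=H_\emptyset(s)$ for every $s$. This proves the assertion about equality.

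In general, for $j\in B$ let $J_{j,t}$ indicate that $X_{j,t}$ differs from a fixed most likely value. Put

$$J_t=(J_{j,t})_{j\in B},\qquad J=(J_t)_{t\le m},\qquad \Lambda_t=\sum_{j\in B}\Phi_1(X_{j,t}),\qquad\Lambda=\sum_t\Lambda_t.$$

By (5), subadditivity and the union bound,

$$H(J_t)\le2\Lambda_t,\quad\Pr\{J_t\ne0\}\le\Lambda_t,\quad H(J)\le2\Lambda,\quad\Pr\{J\ne0\}\le\Lambda. \tag{11}$$

Conditioning on $J$ lowers $H_B(s)$ by at most $H(J)$ and does not raise $H_\emptyset(s)$. Given $J=0$, the sequence $X_B^m$ is constant, so the two entropies agree. Given any other value of $J$, they differ by at most $mb$. Consequently,

$$H_B(s)-H_\emptyset(s)\le(2+nb)\Lambda\qquad\text{for every }s. \tag{12}$$

Call a time $t$ *active* if $s_t\ne*$. When $t$ is the only active time, we have sharper estimates.

- If $s_t=j\in B$, then $H_\emptyset(s)-H_B(s)=\Phi_1(X_{j,t})$.
- If $s_t=j\in[d]\setminus B$, the two entropies are equal.
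- If $s_t=0$, repeat the argument for (12) with $J_t$ in place of $J$. Each conditional law of the inputs at time $t$ is an $(r,n)$-law. Lemma 4, with $F(x)=(x_B,G(x))$, therefore replaces $mb$ by $\Delta$. This gives $H_B(s)-H_\emptyset(s)\le(2+\Delta)\Lambda_t$.

The pattern with no active time contributes nothing. The patterns with two or more active times have total probability at most $n^2\rho^2$. Summing over all patterns, we obtain

$$I(X^m;V_\emptyset^m)-I(X^m;V_B^m)\ge\Big[\delta(1-\rho)^{m-1}(\beta-2-\Delta)-n^2\rho^2(2+nb)\Big]\Lambda.$$

Since $\beta-2-\Delta=1$, the right side is nonnegative by (8). ■

The last lemma of this section gives the coding scheme.

***Lemma 6)*** *Fix $N,\delta,b$ and $a,c>0$. Consider a sequence of networks, indexed by $q\to\infty$, whose input alphabets satisfy $\prod_{j=1}^N|\mathcal X_j|=q^c$. Suppose that at each use, independently with probability $\delta$, the output of receiver $k$ contains a fresh uniformly random $b$-bit function $h$ together with $h(u_k(x))$. Suppose also that $u_k(x)$ determines $x_{D_k}$ and takes at most $2q^a$ values. Then*

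$$\liminf_{q\to\infty}C_{\rm sum}\ge\delta bc/a.$$

*Proof of Lemma 6)* Fix $a'>a$, and let $L=\lceil a'\log q/(\delta b)\rceil$. Each transmitter draws a uniform symbol $X_j$ and repeats it $L$ times. The number $A$ of hashes that a receiver obtains is binomial with parameters $(L,\delta)$. Hence $Ab/\log q\to a'$ in probability.

Given $A$, the probability that some wrong value of $u_k$ agrees with all these hashes is at most $2q^a2^{-Ab}$. Thus the intended receiver of $X_j$ can form an estimate $\hat X_j$ with error probability at most $\lambda_q$, where $\lambda_q\to0$. Fano's inequality gives

$$I(X_j;\hat X_j)\ge(1-\lambda_q)\log|\mathcal X_j|-1.$$

For fixed $q$, regard the $L$ uses as one use of a memoryless network. Independent random outer codes, each decoded from its own sequence of estimates, achieve the rates $I(X_j;\hat X_j)/L$ simultaneously. Hence

$$C_{\rm sum}\ge\frac{(1-\lambda_q)c\log q-N}{L}\ \longrightarrow\ \frac{\delta bc}{a'}.$$

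Finally, let $a'$ decrease to $a$. ■

# III. STRONG INTERFERENCE CONDITIONS WITH LIMITED DEPENDENCE

We define two versions of the limited conditions. Our upper bounds assume the weaker one, and our general examples satisfy the stronger one. Below, $X$ denotes the vector of all inputs.

***Definition 2)*** *A network satisfies the conditions at* **level $r$** *if*

$$I(X;Y_{i-1})\le I(X;Y_i) \tag{13}$$

*for every $i$ (modulo $K$), every fixed value of $X_{D_i}$, and every $r$-block law of the other inputs. It satisfies the conditions at* **level $(r,n)$** *if*

$$I(X^m;Y_k^m)\le I(X^m;Y_i^m) \tag{14}$$

*for all $i\neq k$, all $m\le n$, every fixed value of $X_{D_i}^m$, and every $(r,n)$-law of the other input sequences.*

Requiring an inequality for every fixed value of $X_{D_i}$ is the same as requiring its conditional form for all $X_{D_i}$ independent of the other inputs. Thus level $K-1$ for the CIC is exactly [1, Eq. (216)]. Level $\max\{\mu_1,\mu_2\}$ for the two-receiver MAIN is exactly [1, Eq. (156)]. Level 1 is the direct analogue of the Costa–El Gamal hypothesis, and it already fails on a very small channel.

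***Proposition 1)*** *Consider the binary-input CIC*

$$Y_k=\Big(A_k,\ A_kX_k\oplus\bigoplus_{j\ne k}X_j\Big),\qquad k\in[K], \tag{15}$$

*where the $A_k$ are independent fair bits, drawn afresh at each use. It satisfies the conditions at level 1 for every ordering of the users. Its capacity region is $[0,\frac12]^K$, whereas $C^*=1$. Hence joint decoding is suboptimal for every $K\ge3$.*

*Proof of Proposition 1)* Fix $X_i$, and let the other inputs be independent. Adding an independent bit cannot decrease entropy. So, for $k\ne i$,

$$I(X;Y_k)=\tfrac12H\Big(\bigoplus_{j\ne i}X_j\Big)+\tfrac12H\Big(\bigoplus_{j\ne i,k}X_j\Big)\le H\Big(\bigoplus_{j\ne i}X_j\Big)=I(X;Y_i).$$

Each output carries at most one bit about the inputs, with equality for independent uniform inputs. Thus $C^*=1$.

Given the other inputs, each direct link is an erasure channel of capacity $\frac12$, so $R_k\le\frac12$. Conversely, let all users employ the same binary linear code, of any rate below $\frac12$, that is reliable on this erasure channel [19]. The sequences

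$$T_k=\bigoplus_{j\ne k}X_j^\ell\qquad\text{and}\qquad T_k\oplus X_k^\ell$$

are both codewords. Receiver $k$ sees the first where $A_k=0$ and the second where $A_k=1$. It decodes both and adds them to obtain $X_k^\ell$. ■

The dependent input that detects this failure is easy to find. Take distinct $i,j,k$, let $X_j=X_k$ be a fair bit, and fix the other inputs. Then $I(X;Y_i)=0$, while $I(X;Y_k)=\frac12$.

***Remark 1)*** The same phenomenon occurs in a Gaussian channel with on–off direct links. Let

$$Y_k=\Big(A_k,\ A_kX_k+\sum_{j\ne k}X_j+Z_k\Big),$$

with standard Gaussian noises $Z_k$ and power constraints $P\ge4$. The level 1 conditions follow as above, with differential entropies. Joint decoding has sum rate at most $\frac12\log(1+KP)$.

Now choose a prime $p\in[\sqrt P/2,\sqrt P]$ and use the inputs $0,\dots,p-1$. Round each output and reduce it modulo $p$. This gives the analogue of (15) over $\mathbb F_p$, with an additive noise. The rounded Gaussian has variance at most $9/4$, so this noise has entropy at most $\frac12\log\big(2\pi e(\frac94+\frac1{12})\big)<3$. A common linear code then gives *every* user a rate of at least $\frac12(\log p-3)\ge\frac14\log P-2$.

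The next lemma records the part of Farsani's converse that survives at level $r$.

***Lemma 7)*** *Suppose that the conditions hold at level $r$. Consider codes of rates $R$ and length $\ell\to\infty$ with vanishing error. Let $Q$ be a uniform time index, and put*

$$g_i(S)=I(X_{S,Q};Y_{i,Q}|X_{S^c,Q},Q).$$

*Then $g_i(S)$ is nondecreasing in $S$, and*

$$g_{i-1}(S)\le g_i(S)\qquad\text{if }S\cap D_i=\emptyset, \tag{16}$$

$$R(S)\le g_i(S)+o(1)\qquad\text{if }|S\setminus D_i|\le r. \tag{17}$$

*Moreover, if $\gamma>0$ and $R(S)\le\gamma g_i(S)+o(1)$ for all $i$ and $S$, then $R\in\gamma\mathcal J$.*

*Proof of Lemma 7)* Monotonicity follows from the chain rule. Given $Q$ and $X_{S^c,Q}$, the inputs have a product law, so (13) gives (16).

To prove (17), let $M_j$ denote the messages, and put

$$f_i(S)=I(M_S;Y_i^\ell|M_{S^c})=I(X_S^\ell;Y_i^\ell|X_{S^c}^\ell).$$

Let $T=S\setminus D_i$, with $|T|\le r$. The chain rule and Fano's inequality give

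$$f_i(S)=I(M_{S\cap D_i};Y_i^\ell|M_{S^c})+f_i(T)\ge\ell R(S\cap D_i)+f_i(T)-o(\ell).$$

Every law in which only the inputs of $T$ vary is an $r$-block law. Hence (13) and Lemma 1 give $f_i(T)\ge f_{i-1}(T)$. We can now repeat the argument with $(i-1,T)$ in place of $(i,S)$. After $K$ steps the set is empty, so $f_i(S)\ge\ell R(S)-o(\ell)$. Memorylessness gives $f_i(S)\le\ell g_i(S)$, and (17) follows.

For the last assertion, choose $\epsilon_\ell\to0$ such that $R(S)/\gamma\le g_i(S)+\epsilon_\ell$ for all $i$ and $S$. By monotonicity, the vector with entries $\max\{R_j/\gamma-\epsilon_\ell,0\}$ satisfies (2). Since $\mathcal J$ is closed, $R/\gamma\in\mathcal J$. ■

# IV. NETWORKS WITH TWO RECEIVERS

We first determine how far the conditions of [1, Th. 7] can be relaxed for two interfering multiple access channels.

***Theorem 1)*** **The Exact Factor for the Two-Receiver MAIN**

*Let $\mu=\max\{\mu_1,\mu_2\}$ and $1\le r<\mu$.*

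*(a) Every discrete memoryless two-receiver MAIN that satisfies the conditions at level $r$ has*

$$\mathcal C\subseteq\Big(2-\frac r\mu\Big)\mathcal J.$$

*(b) For every $n\ge1$ and $\epsilon>0$, there is a fully connected network of this kind that satisfies the conditions at level $(r,n)$, has $C^*>0$, and has*

$$C_{\rm sum}\ge\Big(2-\frac r\mu-\epsilon\Big)C^*.$$

*Proof of Theorem 1)* (a) Fix a receiver $i$ and a set $S$, and let $k$ be the other receiver. Write $S_i=S\cap D_i$ and $S_k=S\cap D_k$.

Let $T$ consist of the $\min\{r,|S_k|\}$ members of $S_k$ with the largest rates. Then $R(T)\ge(r/\mu)R(S_k)$. Applying (17) to $S_i\cup T$ and using monotonicity gives

$$R(S_i)+\frac r\mu R(S_k)\le g_i(S)+o(1). \tag{18}$$

Next, apply (17) at receiver $k$, followed by (16) and monotonicity:

$$R(S_k)\le g_k(S_k)+o(1)\le g_i(S_k)+o(1)\le g_i(S)+o(1). \tag{19}$$

Adding $1-r/\mu$ times (19) to (18) yields $R(S)\le(2-r/\mu)g_i(S)+o(1)$. Lemma 7 completes the proof of (a).

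(b) Assume that $\mu_2=\mu$, and use the construction of Section II with $d=\mu$. Let $q$ run through the large perfect $\mu_1$-th powers. The transmitters of $D_2$ send $x\in[q]^\mu$. Each transmitter of $D_1$ has an alphabet of size $q^{(\mu-r)/\mu_1}$, so their input vector $z$ has $q^{\mu-r}$ possible values. Define the outputs as follows.

- $Y_1$ is $V_\emptyset$, except that when $\sigma=0$ it contains the hash $h(z,G(x))$.
- $Y_2=(z,V_{[\mu]})$.

Both outputs depend on every input.

We check (14). When $x^m$ is fixed, $Y_2^m$ reveals all the remaining inputs. Thus (14) holds for $i=2$ under every law. When $z^m$ is fixed, the functions $h_t(z_t,\cdot)$ are independent and uniformly random. The outputs $Y_1^m$ and $Y_2^m$ then have the same mutual informations with the input as $V_\emptyset^m$ and $V_{[\mu]}^m$, respectively. Thus Lemma 5 gives (14) for $i=1$.

Now apply Lemma 6 with $u_1=(z,G(x))$ and $u_2=(x,G(x))$. The first takes at most $2q^{\mu+\theta}$ values, and the second takes $q^\mu$ values. We may therefore take $a=\mu+\theta$ and $c=2\mu-r$. The bound (9) also holds for $Y_1$, so $0<C^*\le\delta(b+\mu\beta)$. Hence

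$$\liminf_{q\to\infty}\frac{C_{\rm sum}}{C^*}\ge\frac{2\mu-r}{\mu+\theta}\cdot\frac{b}{b+\mu\beta}.$$

First choose $\theta$ small. Since $\beta=O(\log b)$, we can then choose $b$ so that the right side exceeds $2-r/\mu-\epsilon$. Finally, choose $\delta$ as in (8) and take $q$ large. ■

***Remark 2)*** With $\mu_1=1$, $\mu_2=2$ and $r=1$, the factor is $3/2$. Thus one additional transmitter is enough to break the independent-input form of the Costa–El Gamal theorem. In the example, one of the two conditions holds for all joint laws, so relaxing only the other causes the full loss.

# V. THE $K$-USER CLASSICAL INTERFERENCE CHANNEL

## V.A) The Exact Factor

***Theorem 2)*** **The Exact Factor for the $K$-User CIC**

*Let $1\le r\le K-1$.*

*(a) Every discrete memoryless $K$-user CIC that satisfies the conditions at level $r$ has*

$$\mathcal C\subseteq\frac K{r+1}\,\mathcal J.$$

*(b) For every $n\ge1$ and $\epsilon>0$, there is a fully connected discrete memoryless $K$-user CIC that satisfies the conditions at level $(r,n)$, has $C^*>0$, and has*

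$$C_{\rm sum}\ge\Big(\frac K{r+1}-\epsilon\Big)C^*.$$

*Proof of Theorem 2)* (a) We first show that

$$R(T)\le g_i(T)+o(1)\qquad\text{for every }i\text{ and every nonempty }T\text{ with }|T|\le r+1. \tag{20}$$

If $i\in T$, this is (17). Otherwise, let $k$ be the first member of $T$ in the cyclic list $i-1,i-2,\dots$. Repeated use of (16) gives $g_k(T)\le g_i(T)$, and (17) applies at receiver $k$. This proves (20).

Given a nonempty set $S$, let $T$ consist of its $\min\{r+1,|S|\}$ members with the largest rates. By (20) and monotonicity,

$$R(S)\le\frac K{r+1}R(T)\le\frac K{r+1}\,g_i(S)+o(1).$$

Lemma 7 completes the proof of (a).

(b) Use the construction of Section II with $d=K$, and put

$$Y_k=V_{\{k\}},\qquad k\in[K].$$

Each output depends on its own input through $h$, and on every other input through $e$. So the network is fully connected.

Let $m\le n$, fix $X_i^m$, and give the other inputs an $(r,n)$-law. The two assertions of Lemma 5 yield

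$$I(X^m;Y_k^m)\le I(X^m;V_\emptyset^m)=I(X^m;Y_i^m)$$

for every $k$. This is (14).

Apply Lemma 6 with $u_k=(x_k,G(x))$, $a=r+1+\theta$ and $c=K$. By (9), we have $0<C^*\le\delta(b+K\beta)$. Hence

$$\liminf_{q\to\infty}\frac{C_{\rm sum}}{C^*}\ge\frac K{r+1+\theta}\cdot\frac b{b+K\beta}.$$

Choose $\theta$, $b$, $\delta$ and $q$ in this order, as in Theorem 1. ■

## V.B) Discussion

***Remarks 3:***

1. *All $K-1$ inputs must be allowed to depend on each other.* For $K\ge3$ and $r=K-2$, the factor is $K/(K-1)>1$. In the corresponding example, fixing any one input and deleting its receiver leaves a $(K-1)$-user channel that satisfies Farsani's full conditions, in every cyclic order. Nevertheless, the whole channel is not in the strong interference regime.

2. *No fixed block length replaces dependence.* Suppose that the block form of (13) holds for independent input sequences of *every* length. Then $f_i(T)\ge f_{i-1}(T)$ for all $T$ disjoint from $D_i$, and the proof of Lemma 7 gives $\mathcal C=\mathcal J$. Thus, for the CIC with independent test inputs, testing all lengths gives the factor one. By Theorem 2, testing up to any fixed length leaves the worst-case factor $K/2$.

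3. *Non-unique decoding does not close the gap.* In a fully connected network, the region of [1, Th. 12] keeps the constraint on the total rate at every receiver. Its sum rate is therefore at most $C^*$. Whenever our examples have $C_{\rm sum}>C^*$, they also lie outside the almost decodable interference regime of [1, Def. 8].

4. *An auxiliary variable restores all joint laws.* The conditions [1, Eq. (256)] keep the inputs independent but condition on an arbitrary auxiliary variable, which we call $W$. They are presented there as a weaker hypothesis, but for finite alphabets they are equivalent to the original one. Indeed, given a joint law $P$, take $X$ uniform. Given $X=x$, let $W=*$ with probability $P(x)$, and let $W=x$ otherwise. The law of $X$ given $W=*$ is $P$, and every other value of $W$ makes both mutual informations zero.

# CONCLUSION

We determined the worst-case loss of joint decoding when Farsani's strong interference conditions are tested only on independent groups of at most $r$ inputs. For discrete memoryless networks with independent messages, the factor is $K/(r+1)$ for the $K$-user interference channel with $r\le K-1$. It is $2-r/\mu$ for two interfering multiple access channels, the larger having $\mu>r$ transmitters. Tests over any fixed number of channel uses leave both factors unchanged. For these networks, the full input dependence required in [1] is therefore the least that guarantees the optimality of joint decoding, when dependence is measured by group size.

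# APPENDIX

➢ ***Proof of Lemma 3***

Put $q'=\lceil q^{r+\theta}\rceil$. Choose the values of $G$ independently and uniformly from $[q']$. All parameters other than $q$ are fixed.

*Property 1.* There are at most $2^dq^d$ ways to choose the free coordinates and to fix the others. There are $q'\le2q^{d+1}$ possible values of $G$. For each such choice and each value, the probability that the value is taken at least $\tau$ times is at most

$$(q^r/q')^\tau\le q^{-\theta\tau}\le q^{-2d-2}.$$

By the union bound, property 1 fails with probability at most $2^{d+1}/q$.

*Property 2.* Fix a set $\Omega$ as in the statement, and put $s=\sum_a|\Omega_a|$. Reveal the values of $G$ on $\Omega$ one at a time. Then $|\Omega|-|G(\Omega)|$ is the number of values that repeat an earlier one.

Since $|\Omega|\le M^d$, each value is a repetition with conditional probability at most $M^d/q'$. A union bound over the positions of $2s$ repetitions gives

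$$\Pr\{|\Omega|-|G(\Omega)|\ge2s\}\le\big(M^{2d}q^{-r}\big)^{2s}.$$

For a given partition and given sizes $|\Omega_a|$, there are at most $q^{rs}$ sets $\Omega$. There are at most $(dM)^d$ choices of the partition and the sizes. Once $q^r\ge M^{4d}$, property 2 therefore fails with probability at most

$$(dM)^d\max_{s\ge1}\big(M^{4d}q^{-r}\big)^s=(dM)^dM^{4d}q^{-r}.$$

Both failure probabilities tend to zero. Hence a function with both properties exists for every sufficiently large $q$. ■
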